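\documentclass[aps,amsmath,amssymb]{revtex4}
\usepackage{bm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathop{\mathrm{Tr}}}
\newcommand{\Var}{\mathop{\mathrm{Var}}}
\newcommand{\Rr}{\bm{R}_{\mathrm{r}}}
\newcommand{\Rt}{\bm{R}_{\mathrm{t}}}
\newcommand{\cI}{{\cal I}}
\newcommand{\Isp}{{\cal I}_{\mathrm{sp}}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cR}{{\cal R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\du}{\partial_{\bm u}}
\newcommand{\stmt}[1]{\medskip\noindent{\bf #1.}\ }
\newcommand{\prf}{\medskip\noindent{\it Proof.}\ }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{The matrix integration formula is a sharp upper bound on the mutual information\\
of weakly correlated channels with symmetric inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The matrix integration (replica) formula evaluates the mutual information of a linear Gaussian channel from the eigenvalues of its correlation matrix alone. A fourth-order expansion by Hatabu, Takeda, and Kabashima suggested that it bounds the true value from above. We prove this inequality, with no error term, for i.i.d.\ symmetric bounded inputs and every deterministic matrix whose eigenvalues lie in a sufficiently short interval. The permitted length depends on the input law and the range of signal-to-noise ratios (SNR), but not on the dimension. Near zero SNR we also require a nonzero fourth cumulant. For QPSK and square QAM, the result covers weak correlation at any fixed SNR, and correlation of any bounded norm at low SNR. In this regime, Haar-random eigenvectors attain the bound up to a bounded number of nats in total, so a random unitary precoder is asymptotically optimal. At positive SNR we also determine the gap with a small relative error, which gives a necessary and sufficient condition for the formula to be asymptotically exact. For inputs that add a sufficiently wide Gaussian to a symmetric bounded variable with nonzero fourth cumulant, the bound and the optimality hold for every matrix and every SNR.
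\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:intro}

Methods from the theory of disordered systems give compact descriptions of large communication systems with discrete inputs \cite{Tanaka}. The basic model is the linear vector channel
\begin{equation}
\bm r=\bm H\bm b+\sigma\bm\eta ,
\end{equation}
where $\bm b$ consists of $K$ independent symbols and $\bm\eta$ is white Gaussian noise. If the eigenvectors of $\bm H^\dagger\bm H$ are uniformly random, the replica method and an integral over the unitary group express the mutual information through the eigenvalues alone \cite{TUK,THK}. This matrix integration formula has been proved for matrices with a Gaussian factor \cite{BMMK}, and for Haar eigenvectors when the eigenvalues lie in a short interval \cite{LFSW}.

The eigenvectors of an antenna array are not random. Hatabu, Takeda, and Kabashima \cite{HTK} studied the Kronecker model $\bm H=\sqrt{\Rr}\,\bm\Xi\sqrt{\Rt}$, in which $\bm\Xi$ is i.i.d.\ Gaussian. They found that the transmit correlation enters through $I_{\Rt}(\chi)$, the mutual information per symbol of the channel $\sqrt{\chi\Rt}\,\bm b+\bm\eta$. This quantity depends on the eigenvectors of $\Rt$ and is hard to compute. For symmetric inputs and $\Rt=\bm I+\rho\bm R$, they compared it with its average over unitary rotations, evaluated by matrix integration. The two agree through order $\rho^3$, and their difference has a definite sign at order $\rho^4$. This calculation and numerical results for a tridiagonal $\bm R$ point to the inequality
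\begin{equation}
\label{eq:conj}
I_{\Rt}(\chi)\le\overline{I_{\bm U^\dagger\Rt\bm U}(\chi)} .
\end{equation}

Inequality (\ref{eq:conj}) also concerns system design. A transmitter can change the eigenvectors of $\Rt$ at no cost in power by applying a unitary precoder. The choice of this unitary factor is the part of optimal linear precoding that Payar\'o and Palomar left open \cite{PP}. Designs based on the replica formula optimize the eigenvalues after fixing random eigenvectors \cite{KT,LCHZ}. Where (\ref{eq:conj}) holds, no choice of eigenvectors can exceed the value that these designs predict.

The expansion does not establish (\ref{eq:conj}) for large systems, however small $\rho$ is. If the entries of $\bm R$ are of size $K^{-1/2}$, its fourth-order term can be as small as $\rho^4/K$. A remainder $O(\rho^5)$ then leaves the sign undetermined once $K\gg1/\rho$. Such matrices are the natural candidates for the maximum. A proof must show that all higher orders together vanish as fast as the fourth order does.

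The goal of the present paper is to prove an estimate of this kind for bounded symmetric inputs. It yields (\ref{eq:conj}) in every dimension when the eigenvalues of $\chi\Rt$ are close to one another. It also shows that Haar eigenvectors are then optimal up to $O(1/K)$ per symbol. For a class of Gaussian mixture inputs, the restriction on the eigenvalues disappears.

The closest rigorous work is that of Li, Fan, Sen, and Wu \cite{LFSW}, under a similar condition on the eigenvalues. It computes the limit for Haar eigenvectors, and leaves universality of the mutual information as an open question. Universality for structured matrices is known for regularized least squares and for first-order algorithms \cite{DSL,GJKP}. These results identify a common limit on a class of matrices. The estimate below compares all eigenbases at finite size, and gives the sign and size of the difference. Its leading term is a resummed form of the one in Ref.~\cite{HTK}, and is related to the formal cumulant corrections to expectation consistent inference \cite{OW,OPW}.

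Section \ref{sec:analysis} states the results. Section \ref{sec:proof} proves them by replacing the symbols with Gaussian variables one at a time. Section \ref{sec:appl} treats structured matrices, Gaussian mixtures, and the Kronecker channel. A summary follows, and the Appendix proves the required cumulant estimates.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Analysis}
\label{sec:analysis}

We work with real channels and measure information in nats. Let $P$ be a symmetric law on $[-x_{\max},x_{\max}]$ that is not a point mass. Let $\bm x\in\mathbb R^n$ have i.i.d.\ entries with law $P$. For a positive semidefinite matrix $\bm S$, put
\begin{equation}
\bm y=\sqrt{\bm S}\,\bm x+\bm\eta,\qquad
\cI(\bm S)=I(\bm x;\bm y),\qquad
\bm V=\mathrm{Cov}(\bm x\,|\,\bm y),\qquad
\bm M(\bm S)=\E\bm V ,
\end{equation}
where $\bm\eta$ is standard Gaussian. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_4$ for the $\ell^4$ norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. We use the known derivative formulas \cite{PV,PP2,RPD}
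\begin{equation}
\label{eq:deriv}
\frac{d}{dt}\cI(\bm S+t\bm A)=\frac12\Tr(\bm M\bm A),\qquad
\frac{d}{dt}\bm M(\bm S+t\bm A)=-\E[\bm V\bm A\bm V],
\end{equation}
which hold along any segment of positive semidefinite matrices.

Complex symbols with i.i.d.\ symmetric real and imaginary parts, as in Ref.~\cite{HTK}, fit this setting when they are bounded. Take $n=2K$, let $P$ be the law of $\sqrt2\,\mathrm{Re}\,b_1$, and let $\widetilde{\bm R}_{\rm t}$ be the real form of $\Rt$. Then $I_{\Rt}(\chi)=K^{-1}\cI(\chi\widetilde{\bm R}_{\rm t})$.

Let $I_1(r)$ be the mutual information of the scalar channel $\sqrt r\,x+\eta$. Let $c_2$ and $c_4$ be the second and fourth cumulants of its posterior, and define
\begin{equation}
m(r)=\E c_2,\qquad v(r)=\Var c_2,\qquad \kappa(r)=\E c_4,\qquad
\omega(r)=v(r)^2+\frac{\kappa(r)^2}{6}.
\end{equation}
By (\ref{eq:deriv}), $I_1'=m/2$ and $m'=-m^2-v$. Hence $k(r)=1/m(r)-r$ is positive and nondecreasing, which is a form of the single-crossing property \cite{GWSV}. The cumulants are Lipschitz in $r$ and in the field $rx+\sqrt r\,\eta$, so $v$ and $\kappa$ are H\"older continuous with exponent $1/2$ on bounded intervals.

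As a function of the field, $c_2$ is the positive derivative of a bounded function, so it is not constant. Thus $v(r)>0$ and $\omega(r)>0$ for every $r>0$. Moreover, $\omega(0)>0$ exactly when $P$ has nonzero fourth cumulant. This holds for BPSK and uniform PAM, and hence for QPSK and square QAM.

We write the matrix integration formula in the form
\begin{equation}
\label{eq:Isp}
\Isp(\bm S)=\min_{r\ge0}\Psi_r(\bm S),\qquad
\Psi_r(\bm S)=nI_1(r)+\frac12\ln\det\left[\bm I+m(r)(\bm S-r\bm I)\right].
\end{equation}
It depends only on the spectrum of $\bm S$. With $m=m(r)$ and $k=k(r)$, define
\begin{equation}
\label{eq:GT}
\bm T=(\bm S-r\bm I)\left[\bm I+m(\bm S-r\bm I)\right]^{-1},\qquad
\bm G=(\bm S+k\bm I)^{-1}=m\bm I-m^2\bm T .
\end{equation}
Differentiation gives $\partial_r\Psi_r=-\frac12v(r)\Tr\bm T$. A minimizer $r_*$ therefore lies between the extreme eigenvalues of $\bm S$ and satisfies $\Tr\bm T=0$, that is, $m=n^{-1}\Tr\bm G$. This is the saddle point equation of Refs.~\cite{TUK,HTK,LFSW}. At $r_*$, the determinant term in (\ref{eq:Isp}) is $n$ times the Legendre transform denoted by $\widehat G$ in Ref.~\cite{HTK}.

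Our primary result compares the gap $\Gamma_r$ with two statistics of $\bm T$:
\begin{equation}
\Gamma_r(\bm S)=\Psi_r(\bm S)-\cI(\bm S),\qquad
\cD=\sum_iT_{ii}^2,\qquad \cF=\sum_{i\ne j}T_{ij}^4 .
\end{equation}

\stmt{Theorem 1}
{\it For every $r_0>0$ there is a constant $C=C(P,r_0)$ with the following property. Let $n\ge1$, $0\le r\le r_0$, $\bm S\succeq0$, and $\|\bm S-r\bm I\|\le\delta\le1/C$. Then}
\begin{gather}
\left|\Gamma_r(\bm S)-\frac{v(r)}4\,\cD-\frac{\omega(r)}8\,\cF\right|\le C\sqrt\delta\,(\cD+\cF),
\label{eq:main}\\
\|\bm M(\bm S)-\bm G\|_F^2\le C(\cD+\cF).
\label{eq:mmse}
\end{gather}
{\it If also $C\sqrt\delta\le\omega(r)$, then $\Gamma_r(\bm S)\ge0$.}

\medskip
No assumption is made on the eigenvectors. Applying Theorem 1 to a given matrix and to its random rotation gives the extremal property.

\stmt{Theorem 2}
{\it Let ${\cal J}\subset[0,\infty)$ be a compact interval. If $0\in{\cal J}$, assume that $P$ has nonzero fourth cumulant. There are $\delta_0,C>0$, depending only on $P$ and ${\cal J}$, such that
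\begin{equation}
\label{eq:opt}
\cI(\bm S)\le\Isp(\bm S)\le\E\,\cI(\bm U^T\bm S\bm U)+C\delta^2
\end{equation}
for every $n$ and every $\bm S$ whose eigenvalues lie in a subinterval of ${\cal J}$ of length $\delta\le\delta_0$. Here $\bm U$ is Haar orthogonal. If $\bm S$ is the real form of a Hermitian matrix, $\bm U$ may instead be the real form of a Haar unitary matrix.}

\prf Apply Theorem 1 at $r=r_*$. Since $\omega$ is bounded away from zero on ${\cal J}$, the first inequality follows. Rotation leaves $r_*$ unchanged and conjugates $\bm T$, which has zero trace and norm at most $2\delta$. For the rotated matrix and $n\ge2$, the moments of a uniform unit vector give
\[
\E T_{11}^2=\frac{2\Tr\bm T^2}{n(n+2)},\qquad
\E T_{12}^4\le\frac{3\|\bm T\|^4}{n^2-1}.
\]
The second bound is obtained by conditioning on the first column of $\bm U$. For complex matrices of size $K$, the corresponding values are $\Tr\bm T^2/[K(K+1)]$ and $2\|\bm T\|^4/[K(K-1)]$. In both cases $\E(\cD+\cF)\le C\delta^2$, and (\ref{eq:main}) gives the second inequality. \eop

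We note three consequences. First, (\ref{eq:conj}) holds for every $K$ when its right side is evaluated by the matrix integration formula. It holds up to $O(1/K)$ when the right side is the actual Haar average. For QPSK and square QAM, it suffices that $\chi\le\chi_0$ and that $\chi\|\Rt-\bm I\|$ is below a constant depending on $\chi_0$ and the constellation.

Second, under the hypotheses of Theorem 2,
\begin{equation}
\Isp(\bm S)-C\delta^2\le\max_{\bm U}\cI(\bm U^T\bm S\bm U)\le\Isp(\bm S).
\end{equation}
The value of the unitary precoding problem, a quantity of order $n$, is thus determined up to a bounded number of nats by a scalar minimization.

Third, suppose that $0\notin{\cal J}$. Then $v$ is also bounded away from zero, and at $r=r_*$ we obtain
\begin{equation}
\label{eq:rel}
\Isp(\bm S)-\cI(\bm S)=\left[1+O(\sqrt\delta)\right]\left(\frac v4\,\cD+\frac\omega8\,\cF\right).
\end{equation}
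For small fixed $\delta$, the matrix integration formula is therefore asymptotically exact along a sequence of such matrices if and only if $\cD+\cF=o(n)$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Replacement of symbols}
\label{sec:proof}

We now prove Theorem 1. In the manner of Lindeberg, we replace one symbol by a Gaussian variable of variance $1/k$. Integrating out this variable changes $\bm S+k\bm I$ into a Schur complement, and hence deletes one row and column of $\bm T$. The task is to compute the resulting change in $\Gamma_r$ with a small relative error.

Throughout, $\delta>0$ is sufficiently small, and the constants in $C$ and $O(\cdot)$ depend only on $P$ and $r_0$. The functions $m,v,\kappa,\omega,k$ are evaluated at $r$ unless an argument is shown. A matrix of any size is called {\it admissible} if $\bm S\succeq0$ and $\|\bm S-r\bm I\|\le\delta$.

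\subsection{Cumulants along a direction}

The field $\bm h=\sqrt{\bm S}\,\bm y$ is a sufficient statistic. The posterior mean and covariance are $\nabla\Phi(\bm h)$ and $\bm V(\bm h)=\nabla^2\Phi(\bm h)$, where
\begin{equation}
\Phi(\bm h)=\ln\int e^{\bm h\cdot\bm x-\bm x^T\bm S\bm x/2}\,P^{\otimes n}(d\bm x).
\end{equation}
For a vector $\bm u$, let $\du$ be the derivative in $\bm h$ along $\bm u$, and set
\begin{equation}
\label{eq:feps}
f(\bm h)=\bm u^T[\bm V(\bm h)-\bm M]\bm u,\qquad
\eps=m^{-4}\|\bm M\bm u\|_4^4 .
\end{equation}
The following lemma, proved in the Appendix, says that the single number $\eps$ controls how far $\bm u\cdot\bm x$ is from a Gaussian variable with deterministic posterior variance.

\stmt{Lemma 1}
{\it Let $\bm S$ be admissible and $|\bm u|\le\delta$. Then $\|\bm V(\bm h)\|\le C$ for all $\bm h$. There is a function $N$ with $0\le N\le C\delta^4$ and $\E N(\bm h)\le C\eps$ such that
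\begin{equation}
\label{eq:pointwise}
\|\bm V(\bm h')\bm u\|_4^4+|\nabla f(\bm h')|^2+|\du^2f(\bm h')|+\delta^{-1}|\du^3f(\bm h')|\le CN(\bm h)
\end{equation}
whenever $\bm h'=\bm h+t\bm u$ and $|t|\le2x_{\max}$. Moreover,}
\begin{equation}
\label{eq:moments}
\E f^2=v\eps+O(\sqrt\delta\,\eps),\qquad
\E\,\du^2f=\kappa\eps+O(\sqrt\delta\,\eps).
\end{equation}

\subsection{The effect of one replacement}

Single out a coordinate of an admissible matrix, label it $0$, and write
\begin{equation}
\bm S=\begin{pmatrix}a&\bm u^T\\ \bm u&\bm S'\end{pmatrix},\qquad
\bm S''=\bm S'-\frac{\bm u\bm u^T}{a+k},\qquad
J=a-\bm u^T\bm M(\bm S')\bm u .
\end{equation}
Then $|\bm u|\le\delta$ and $J=r+O(\delta)$. Both $\bm S'$ and $\bm S''$ are admissible, the latter because $(\bm S''+k\bm I)^{-1}$ is a principal submatrix of $\bm G$. In this subsection and the next, $\Phi,\bm V,f,N,\eps$ refer to the pair $(\bm S',\bm u)$.

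\stmt{Lemma 2}
{\it With $\Gamma_r(J)$ denoting the gap of the $1\times1$ matrix $J$,
\begin{equation}
\label{eq:increment}
\Gamma_r(\bm S)-\Gamma_r(\bm S'')=\Gamma_r(J)+\frac\omega4\,\eps+O(\sqrt\delta\,\eps).
\end{equation}
Moreover, $\Gamma_r(J)\ge0$ and $\Gamma_r(J)=[v/4+O(\sqrt\delta)](J-r)^2$.}

\prf The chain rule gives $\cI(\bm S)=\cI(\bm S')+I(x_0;\bm y)$. We evaluate the last term in three steps, and then compare $\bm S'$ with $\bm S''$.

{\it Step 1: the channel seen by one symbol.}
Write $\bm y=x_0\bm g+\bm y'$, where $\bm g$ is column $0$ of $\sqrt{\bm S}$ and $\bm y'$ is independent of $x_0$. Let $\pi$ be the density of $\bm y'$. The inner products of $\bm y'$ with the other columns form the field $\bm h$ of the system $\bm S'$. We have
\begin{gather*}
I(x_0;\bm y)=-\E\ln\int e^{L(x-x_0)}P(dx),\\
L(t)=\ln\frac{\pi(\bm y'-t\bm g)}{\pi(\bm y')}
=t\,\bm g\cdot\bm y'-\frac{at^2}2+\Phi(\bm h-t\bm u)-\Phi(\bm h).
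\end{gather*}
Put $\xi=L'(0)$ and $f_j=(-\du)^jf(\bm h)$. Since $L''(t)=-J+f(\bm h-t\bm u)$, Lemma 1 gives, for $|t|\le2x_{\max}$,
\begin{equation}
\label{eq:L}
L(t)=t\xi-\frac{Jt^2}2+\Lambda(t),\qquad
\Lambda(t)=\frac{ft^2}2+\frac{f_1t^3}6+\frac{f_2t^4}{24}+O(\delta N).
\end{equation}
It also gives $|f|\le C\delta^2$, $\E f^2\le C\eps$, and $f_1^2\le C\delta^2N$. Consequently,
\begin{equation}
\label{eq:small}
\E\left[|f|^3+|ff_1|+f_1^2+|f|N+N^2+|f_3|\right]\le C\delta\eps .
\end{equation}
By definition $\E f=0$. Because $P$ is symmetric, $f$ is even and $\bm h$ has a symmetric law, so $\E f_1=0$.

{\it Step 2: joint law of $\xi$ and the cumulants.}
We iterate Stein's identity, as in Ref.~\cite{Barbour}. The variable $\xi$ is minus the derivative of $\ln\pi$ along $\bm g$, and its own derivative along $\bm g$ is $J-f$. In particular, $J=\E\xi^2\ge0$.

Let $\varphi$ be a smooth function whose derivatives of positive order are bounded. With $z$ standard Gaussian, put
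\[
\overline\varphi=\E\varphi(\sqrt J z),\qquad
\widehat\varphi(t)=\int_0^1\E\,\varphi'\!\left(\tau t+\sqrt{(1-\tau^2)J}\,z\right)d\tau .
\]
Then $t\widehat\varphi-J\widehat\varphi'=\varphi-\overline\varphi$ and $\overline{\widehat\varphi^{(j)}}=\overline{\varphi^{(j+1)}}/(j+1)$. For any $\theta(\bm h)$ that is bounded together with its gradient, integration by parts along $\bm g$ yields
\begin{equation}
\label{eq:stein}
\E[\varphi(\xi)\theta]=\overline\varphi\,\E\theta-\E[\widehat\varphi'(\xi)f\theta]+\E[\widehat\varphi(\xi)\,\du\theta].
\end{equation}
Set $\alpha=\E f^2$ and $\beta=\E f_2$, and let $\simeq$ denote equality up to $O(\delta\eps)$. We apply (\ref{eq:stein}) to $\theta=f^2,f_2,f_1,f,1$ in this order, each time using (\ref{eq:small}) and the preceding cases:
\begin{equation}
\label{eq:table}
\begin{gathered}
\E[\varphi f^2]\simeq\alpha\overline\varphi,\qquad
\E[\varphi f_2]\simeq\beta\overline\varphi,\qquad
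\E[\varphi f_1]\simeq-\beta\overline{\varphi'},\\
\E[\varphi f]\simeq\frac{\beta-\alpha}2\,\overline{\varphi''},\qquad
\E\varphi\simeq\overline\varphi+\frac{\alpha-\beta}8\,\overline{\varphi''''}.
\end{gathered}
\end{equation}
The errors involve bounds on finitely many derivatives of $\varphi$.

{\it Step 3: evaluation of $I(x_0;\bm y)$.}
Fix $x_0$ and put $d=x-x_0$. Let $[\,\cdot\,]$ denote the average under the probability measure $e^{\xi d-Jd^2/2-\ell(\xi)}P(dx)$, where $\ell$ normalizes it. By (\ref{eq:L}) and (\ref{eq:small}),
\[
-\ln\int e^{L(d)}P(dx)=-\ell-\frac f2[d^2]-\frac{f_1}6[d^3]-\frac{f_2}{24}[d^4]-\frac{f^2}8\left([d^4]-[d^2]^2\right)
\]
up to an error of mean absolute value $O(\delta\eps)$. The $\xi$-derivatives of $\ell$ and $[d^j]$ are joint cumulants of bounded variables. Hence (\ref{eq:table}) applies with uniform constants, and
\[
I(x_0;\bm y)\simeq I_1(J)+\E\left\{\frac{\beta-\alpha}8\,\ell''''+\frac{\alpha-\beta}4[d^2]''+\frac\beta6[d^3]'-\frac\beta{24}[d^4]-\frac\alpha8\left([d^4]-[d^2]^2\right)\right\},
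\]
where now $\xi=\sqrt Jz$.

For this Gaussian $\xi$, the measure $[\,\cdot\,]$ is the posterior of the scalar channel with SNR $J$. Given the output of that channel, $x_0$ and $x$ are independent posterior samples. Put $q_2=\E c_2^2$ and $q_4=\E(c_4+3c_2^2)$, both at SNR $J$. Expanding $d$ about the posterior mean gives
\begin{gather*}
\E\,\ell''''=q_4-3q_2,\qquad \E[d^2]''=q_4-q_2,\qquad \E[d^4]=2q_4+6q_2,\\
\E[d^3]'=\E\left([d^4]-[d^2]^2\right)=q_4+3q_2 .
\end{gather*}
The coefficients of $\alpha$ and $\beta$ are therefore $-q_2/4$ and $-\kappa(J)/24$. Since $q_2=m(J)^2+v(J)$, Eq.~(\ref{eq:moments}) gives
\begin{equation}
\label{eq:oneP}
\cI(\bm S)-\cI(\bm S')=I_1(J)-\frac{m^2v+\omega}4\,\eps+O(\sqrt\delta\,\eps).
\end{equation}

{\it Step 4: the Gaussian symbol.}
For $0\le t\le t_1=1/(a+k)$, the matrix $\bm S_t=\bm S'-t\bm u\bm u^T$ is admissible. Let $\bm V_t$ and $\eps_t$ refer to $(\bm S_t,\bm u)$. By (\ref{eq:deriv}) and Lemma 1,
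\[
\left\|\frac d{dt}\bm M(\bm S_t)\bm u\right\|_4=\left\|\E\left[(\bm u^T\bm V_t\bm u)\bm V_t\bm u\right]\right\|_4\le C\delta^2\|\bm M(\bm S_t)\bm u\|_4 .
\]
Thus $\eps_t=[1+O(\delta^2)]\eps$. By (\ref{eq:deriv}) and (\ref{eq:moments}), the function $\mu(t)=\bm u^T\bm M(\bm S_t)\bm u$ satisfies
\[
\mu'=\mu^2+v\eps+O(\sqrt\delta\,\eps).
\]
The function $\mu_0(t)=\mu(0)/[1-t\mu(0)]$ solves $\mu_0'=\mu_0^2$, and both functions are $O(\delta^2)$. Subtracting the equations gives $\mu-\mu_0=tv\eps+O(\sqrt\delta\,\eps)$. Since $t_1=m+O(\delta)$,
\begin{equation}
\label{eq:oneG}
\cI(\bm S'')-\cI(\bm S')=-\frac12\int_0^{t_1}\mu\,dt=\frac12\ln\frac{J+k}{a+k}-\frac{m^2v}4\,\eps+O(\sqrt\delta\,\eps).
\end{equation}
The Schur determinant formula gives $\Psi_r(\bm S)-\Psi_r(\bm S'')=I_1(r)+\frac12\ln[(a+k)/(r+k)]$. Combining this with (\ref{eq:oneP}) and (\ref{eq:oneG}) proves (\ref{eq:increment}).

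Finally, $\Gamma_r(r)=0$ and $\partial_J\Gamma_r(J)=\frac12[(J+k)^{-1}-m(J)]$. This derivative has the sign of $J-r$, because $k(\cdot)$ is nondecreasing. The second derivative is $v/2+O(\sqrt\delta)$. These facts give the last two assertions. \eop

If $\omega\ge C\sqrt\delta$ with $C$ large, the right side of (\ref{eq:increment}) is nonnegative. The gap of the empty matrix is zero, so induction on $n$ proves $\Gamma_r(\bm S)\ge0$.

\subsection{Identification of the increments}

It remains to express the increments in terms of $\bm T$. Let $J_i$ and $\eps_i$ be the values of $J$ and $\eps$ when coordinate $i$ is singled out, and put $\cE=\sum_i[(J_i-r)^2+\eps_i]$.

\stmt{Lemma 3}
{\it For every admissible $\bm S$,}
\[
\|\bm M(\bm S)-\bm G\|_F^2\le C\cE,\qquad
\sum_i(J_i-r)^2=\cD+O(\delta\cE),\qquad
\sum_i\eps_i=\cF+O(\sqrt\delta\,\cE).
\]

\prf Write
\[
\bm M=\bm M(\bm S)=\begin{pmatrix}M_{00}&\bm c^T\\ \bm c&\bm M_1\end{pmatrix},\qquad \bm p=\bm M(\bm S')\bm u .
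\]
Let $x$ be an independent sample from the posterior of $x_0$ given $\bm y$. Put $d=x-x_0$ and $\bm\Delta=\nabla\Phi(\bm h-d\bm u)-\nabla\Phi(\bm h)$. The law of total covariance gives
\[
M_{00}=\tfrac12\E d^2,\qquad \bm c=\tfrac12\E(d\bm\Delta),\qquad
\bm M_1=\bm M(\bm S')+\tfrac12\E(\bm\Delta\bm\Delta^T).
\]
Vector errors below are in the Euclidean norm. Since $\du(\bm V\bm u)=\nabla f$, Lemma 1 gives $|\bm\Delta|\le C\delta$ and $\bm\Delta=-d\,\bm V(\bm h)\bm u+O(N^{1/2})$.

Given $(x_0,\bm y')$, the law of $d$ is within $C\sup|\Lambda|$ of $[\,\cdot\,]$ in total variation, and $\E\sup|\Lambda|\le C\sqrt\eps$. Apply (\ref{eq:stein}) with $\varphi=[d^2]$, first to $\theta=1$ and then to $\theta=\bm e^T\bm V\bm u$ for an arbitrary unit vector $\bm e$. In the second case $\du\theta=\bm e\cdot\nabla f$. We obtain
\begin{equation}
\label{eq:column}
M_{00}=m(J)+O(\sqrt\eps),\qquad \bm c=-m(J)\bm p+O(\sqrt\eps).
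\end{equation}
Also $\bm u\cdot\bm\Delta=-d(\bm u\cdot\bm p+f)+O(\delta N^{1/2})$, so $\bm M_1\bm u=\bm p-(\bm u\cdot\bm p)\bm c+O(\delta\sqrt\eps)$. Using $J=a-\bm u\cdot\bm p$ and $|a-r|\le\delta$, we find that column $0$ of $\bm M(\bm S-r\bm I)$ is
\begin{equation}
\label{eq:column2}
\begin{pmatrix}(J-r)m(J)\\ \bm p+(J-r)\bm c\end{pmatrix}+O(\delta\sqrt\eps).
\end{equation}

Since $r+k=1/m$, column $0$ of $\bm M\bm G^{-1}-\bm I$ equals
\[
[(J+k)m(J)-1]\begin{pmatrix}1\\-\bm p\end{pmatrix}+O(\sqrt\eps).
\]
Its norm is $O(|J-r|+\sqrt\eps)$. Summing over columns and multiplying by $\bm G$ proves the first assertion.

Next, $\bm G(\bm S-r\bm I)=m\bm T$. The top entry of (\ref{eq:column2}) and the first assertion therefore give
\[
\sum_i\left[T_{ii}-(J_i-r)\right]^2\le C\delta^2\cE ,
\]
which implies the second assertion.

Finally, $\eps\le C\delta^4$, so (\ref{eq:column}) gives $\|\bm c\|_4=m^2\eps^{1/4}[1+O(\delta)]$. The off-diagonal entries of $\bm M$ and $\bm G$ are $O(\delta)$. Hence
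\[
\sum_{i\ne j}M_{ij}^4=m^8[1+O(\delta)]\sum_i\eps_i,\qquad
\sum_{i\ne j}(M_{ij}-G_{ij})^4\le C\delta^2\cE .
\]
As $G_{ij}=-m^2T_{ij}$ for $i\ne j$, the triangle inequality in $\ell^4$ gives the third assertion. \eop

\subsection{Summation}

Lemma 3 implies $\cE\le2(\cD+\cF)$ for small $\delta$, which proves (\ref{eq:mmse}).

For a set $A$ of coordinates, put $\bm S_A=(\bm G_{AA})^{-1}-k\bm I$. This matrix is admissible, and its matrix $\bm T$ is the submatrix $\bm T_{AA}$. Replacing symbol $i$ takes $\bm S_A$ to $\bm S_{A\setminus i}$. Let $\cD_A$ and $\cF_A$ be the statistics of $\bm T_{AA}$, and set
\[
e_A=\Gamma_r(\bm S_A)-\frac v4\cD_A-\frac\omega8\cF_A .
\]
Counting terms gives
\[
\sum_{i\in A}\cD_{A\setminus i}=(|A|-1)\cD_A,\qquad
\sum_{i\in A}\cF_{A\setminus i}=(|A|-2)\cF_A .
\]
We sum Lemma 2 over $i\in A$ and apply Lemma 3. The result is
\[
\Bigl|\,|A|\,e_A-\sum_{i\in A}e_{A\setminus i}\Bigr|\le C_1\sqrt\delta\,(\cD_A+\cF_A)
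\]
for a constant $C_1$. Starting from $e_\emptyset=0$, induction on $|A|$ gives $|e_A|\le C_1\sqrt\delta\,(\cD_A+\cF_A)$ with the same constant. This is (\ref{eq:main}), and Theorem 1 is proved.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Applications}
\label{sec:appl}

\subsection{Ising chain and flat matrices}

Fix $\chi>0$, and let $\bm S=\chi(\bm I+\rho\bm R)$, where $\bm R$ has zero diagonal and bounded norm. At $r=r_*$,
\[
T_{ij}=\chi\rho R_{ij}+O(\rho^2)\quad(i\ne j),\qquad
T_{ii}=-m(\chi\rho)^2\left[(\bm R^2)_{ii}-\frac{\Tr\bm R^2}n\right]+O(\rho^3).
\]
To leading order, the two terms in (\ref{eq:rel}) are thus the two fourth-order terms of Ref.~\cite{HTK}. For the tridiagonal chain studied there, the gap per symbol at large $n$ is $\frac14\omega(\chi)(\chi\rho)^4[1+O(\sqrt{|\rho|})]$. The chain is therefore strictly worse than its random rotation for all sufficiently small $\rho\ne0$.

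At the other extreme, suppose that all entries of $\bm T$ are $O(n^{-1/2})$. An example is $\bm S=\chi(\bm I+\rho\bm R)$ with $\bm R$ the normalized Walsh--Hadamard matrix and $\rho$ small. Then $\cI(\bm S)=\Isp(\bm S)-O(1)$, so this deterministic matrix is also optimal up to a bounded number of nats.

The order $O(1)$ cannot be improved in the setting of (\ref{eq:rel}). By the Cauchy--Schwarz inequality, $\Tr\bm T^2\le\cD+n\sqrt{\cF}$. If $\Tr\bm T^2$ is of order $n$, the gap stays away from zero for every eigenbasis.

\subsection{Gaussian mixtures}

For some unbounded inputs, no condition on the channel is needed. The definitions of $\cI$ and $\Isp$ apply to them without change.

\stmt{Theorem 3}
{\it Let $P_0$ be symmetric and bounded, with nonzero fourth cumulant. There are $\tau_0$ and $C$, depending only on $P_0$, such that the input law $P_0*{\cal N}(0,\tau^2)$ with $\tau\ge\tau_0$ satisfies
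\[
\cI(\bm S)\le\Isp(\bm S)\le\E\,\cI(\bm U^T\bm S\bm U)+C\tau^{-4}
\]
for every $n$ and every $\bm S\succeq0$, where $\bm U$ is Haar orthogonal.}

\prf Mark quantities for $P_0$ with a superscript $0$. Put $\widetilde{\bm S}=\bm S(\bm I+\tau^2\bm S)^{-1}$ and $\tilde r=r/(1+\tau^2r)$. Conditioning on the bounded component of the input gives
\[
\cI(\bm S)=\cI^0(\widetilde{\bm S})+\frac12\ln\det(\bm I+\tau^2\bm S).
\]
Differentiating the scalar case gives $m(r)=\tau^2/(1+\tau^2r)+m^0(\tilde r)/(1+\tau^2r)^2$. For each eigenvalue $\lambda$, it follows that
\[
1+m(r)(\lambda-r)=\frac{1+\tau^2\lambda}{1+\tau^2r}\left[1+m^0(\tilde r)(\tilde\lambda-\tilde r)\right].
\]
Hence $\Gamma_r(\bm S)=\Gamma^0_{\tilde r}(\widetilde{\bm S})$. The range $[0,\tau^{-2})$ of $\tilde r$ contains the spectrum of $\widetilde{\bm S}$, so the minima over $r$ and $\tilde r$ agree. The map $\bm S\mapsto\widetilde{\bm S}$ commutes with rotations. Theorem 2 for $P_0$, with ${\cal J}=[0,1]$ and $\delta=\tau^{-2}$, completes the proof. \eop

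For these inputs, a Haar matrix is an optimal right singular factor of the precoder, up to $C\tau^{-4}$ nats, for every channel and every power allocation.

There is also a noiseless version. If $\bm A$ has $l$ orthonormal rows, the differential entropy of $\bm A\bm x$ is $\frac l2\ln(2\pi e\tau^2)+\cI^0(\tau^{-2}\bm A^T\bm A)$. By Theorem 2, a uniformly random subspace maximizes the entropy of the projection on average, up to the same constant. The problem of entropy-maximizing subspaces is raised in Ref.~\cite{HJ}.

\subsection{Kronecker channel}

We return to the real Kronecker channel, with an input law $P$ as in Section \ref{sec:analysis} that has nonzero fourth cumulant. Let $\overline{{\cal I}_{\bm H}}$ be its average mutual information per symbol. Suppose that the eigenvalue distribution of $\sigma^{-2}\bm\Xi^T\Rr\bm\Xi$ converges, in expected Wasserstein-1 distance, to a law $\nu$ with mean $\bar\lambda>0$. Define
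\[
\widehat G(r)=\sup_{0\le c<1/r}\frac12\int\ln[1+c(\lambda-r)]\,\nu(d\lambda).
\]

\stmt{Corollary}
{\it There is $\rho_0=\rho_0(P,\bar\lambda)>0$ such that, if $\|\Rt-\bm I\|\le\rho_0$, then as $K\to\infty$,}
\begin{equation}
\label{eq:kron}
\overline{{\cal I}_{\bm H}}\le\inf_{0<r\le\bar\lambda}\left\{\widehat G(r)+\frac1K\Isp(r\Rt)\right\}+o(1).
\end{equation}

\prf Write $\sigma^{-2}\bm\Xi^T\Rr\bm\Xi=\bm U^T\mathrm{diag}(\lambda_j)\bm U$, with $\bm U$ Haar and independent of the eigenvalues. By (\ref{eq:deriv}), $\cI$ is Lipschitz in the trace norm. The order of the $\lambda_j$ does not affect the average, so we may take them i.i.d.\ with law $\nu$ at a cost $o(K)$.

The receiver observes coordinate $j$ of $\bm U\sqrt{\Rt}\,\bm x$ at SNR $\lambda_j$. Start with all SNRs equal to $r$, where the information is $\cI(r\Rt)$, and change them to $\lambda_j$ one at a time. By (\ref{eq:deriv}), the mean square error $m_j(t)$ of the coordinate being changed satisfies $m_j'\le-m_j^2$. The single-crossing argument of Ref.~\cite{GWSV}, used at the end of Lemma 2, bounds the increment by $\frac12\ln[1+m_j(r)(\lambda_j-r)]$.

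Since $m_j(r)<1/r$ does not depend on $\lambda_j$, the mean increment is at most $\widehat G(r)$. Theorem 2 with ${\cal J}=[0,2\bar\lambda]$ then gives $\cI(r\Rt)\le\Isp(r\Rt)$. \eop

The right side of (\ref{eq:kron}) is the approximation of Ref.~\cite{HTK} in which both correlations are treated by matrix integration, with the extremum read as an infimum. The receive correlation need not be weak, and the load is arbitrary.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Summary}

For symmetric bounded inputs and eigenvalues in a short interval, we proved that the matrix integration formula bounds the mutual information for every eigenbasis and in every dimension. Near zero SNR, this requires a nonzero fourth cumulant. Haar eigenvectors attain the bound up to a bounded number of nats. At positive SNR, the loss of any other eigenbasis is given by $\cD$ and $\cF$ with a small relative error. For the Gaussian mixtures of Theorem 3, the bound and the optimality hold for all channels.

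For discrete constellations, the permitted correlation strength depends on the SNR range, and we have not computed its numerical value. The proof does not decide whether (\ref{eq:conj}) holds for QPSK at all correlation strengths and all SNRs.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix*
\section{Cumulant estimates}

We prove Lemma 1. The proof uses the Gaussian decomposition of Bauerschmidt and Bodineau \cite{BB}, and a dynamical representation of covariances in the spirit of Helffer and Sj\"ostrand \cite{HS}. The Poincar\'e inequality is applied to derivatives, as in Ref.~\cite{Chatterjee}. An operator norm bound on the interaction gives no direct control in $\ell^4$. That control is obtained in the third subsection.

\subsection{Representation of the posterior}

Put $s=r+2\delta$ and $\bm\Sigma=s\bm I-\bm S$, so that $\delta\bm I\preceq\bm\Sigma\preceq3\delta\bm I$. Let
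\[
\psi(\zeta)=\ln\int e^{\zeta x-sx^2/2}P(dx).
\]
Its derivatives of positive order are cumulants of bounded variables, and so are bounded. Functions and products of vectors are taken entrywise.

Given $\bm h$, draw $\bm x$ from the posterior and put $\bm\zeta=\bm h+\bm\Sigma\bm x+\sqrt{\bm\Sigma}\,\bm z$, with $\bm z$ standard Gaussian. Completing the square shows that $\bm\zeta$ has density
\[
\nu_{\bm h}(\bm\zeta)\propto\exp\Bigl[-\tfrac12(\bm\zeta-\bm h)^T\bm\Sigma^{-1}(\bm\zeta-\bm h)+\sum_j\psi(\zeta_j)\Bigr],
\]
and that $\nabla\Phi(\bm h)=\int\psi'(\bm\zeta)\,d\nu_{\bm h}$. When $\bm h$ is also random, the entries of $\bm\zeta$ are i.i.d.\ copies of $sx+\sqrt s\,\eta$.

The diffusion $d\bm\zeta=[\bm h-\bm\zeta+\bm\Sigma\psi'(\bm\zeta)]dt+\sqrt{2\bm\Sigma}\,d\bm B$ is reversible with respect to $\nu_{\bm h}$, and is contractive for small $\delta$. Its stationary solution, for all $t\in\mathbb R$, solves
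\begin{equation}
\label{eq:fixed}
\bm\zeta=\bm h+\bm\phi+\cK\psi'(\bm\zeta),\qquad
(\cK\bm a)_t=\bm\Sigma\int_0^\infty e^{-\tau}\bm a_{t-\tau}\,d\tau,
\end{equation}
where $\bm\phi_t=\sqrt{2\bm\Sigma}\int_{-\infty}^te^{\tau-t}d\bm B_\tau$. This is a contraction equation for $\bm\zeta-\bm h-\bm\phi$ in the uniform norm. Its solution therefore depends smoothly on $\bm h$ and on bounded perturbations of $\bm\phi$.

Let $\langle\cdot\rangle$ denote the average over $\bm B$ at fixed $\bm h$. A process with no time index is evaluated at time zero. For jointly stationary processes, put $(\bm a,\bm a')=\langle\bm a\cdot\bm a'\rangle$. The adjoint $\cK^*$ for this product is obtained by reversing time.

Write $\psi_j$ for multiplication by $\psi^{(j)}(\bm\zeta_t)$, and set $\cR=(1-\cK\psi_2)^{-1}\cK$. Summing the Neumann series gives, for small $\delta$,
\begin{equation}
\label{eq:kernel}
(\cR\bm a)_t=\int_0^\infty\cR_{t,\tau}\,\bm a_{t-\tau}\,d\tau,\qquad
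\|\cR_{t,\tau}\|\le3\delta e^{-\tau/2}.
\end{equation}
Define
\[
\bm w=\du\bm\zeta=\bm u+\cR\psi_2\bm u,\qquad
\tilde{\bm w}=\bm u+\cR^*\psi_2\bm u,\qquad
N(\bm h)=\langle\|\bm w\|_4^4\rangle .
\]
Both vectors have length at most $2|\bm u|$, so $N\le16\delta^4$. By reversibility, they have the same law given $\bm h$. Differentiating $\nabla\Phi=\langle\psi'(\bm\zeta)\rangle$ gives
\begin{equation}
\label{eq:Vu}
\bm V\bm u=\langle\psi_2\bm w\rangle .
\end{equation}
In particular, $\|\bm V\|\le C$ and $\|\bm V\bm u\|_4^4\le CN$.

\subsection{Pointwise bounds}

For a direction $\bm e$, put $\bm w^{\bm e}=\bm e+\cR\psi_2\bm e$. Then $\partial_{\bm e}\cR=\cR\psi_3\bm w^{\bm e}\cR$, and hence
\[
\partial_{\bm e}\bm w=\cR(\psi_3\bm w^{\bm e}\bm w),\qquad
\partial_{\bm e}\tilde{\bm w}=\cR^*(\psi_3\bm w^{\bm e}\tilde{\bm w}).
\]
Differentiating $\bm u^T\bm V\bm u=(\bm u,\psi_2\bm w)$ now gives
\begin{align}
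\partial_{\bm e}f&=(\psi_3\bm w\tilde{\bm w},\bm w^{\bm e}),\label{eq:d1}\\
\du^2f&=(\psi_4\tilde{\bm w},\bm w^3)+3(\psi_3\bm w\tilde{\bm w},\cR\psi_3\bm w^2).\label{eq:d2}
\end{align}
By (\ref{eq:kernel}) and H\"older's inequality,
\begin{equation}
\label{eq:lead}
\nabla f=\langle\psi_3\bm w\tilde{\bm w}\rangle+O(\delta N^{1/2}),\qquad
\du^2f=(\psi_4\tilde{\bm w},\bm w^3)+O(\delta N).
\end{equation}
Thus $|\nabla f|^2+|\du^2f|\le CN$.

Since $|\bm w^2|=\|\bm w\|_4^2\le2\delta\|\bm w\|_4$, and similarly for $\bm w\tilde{\bm w}$, Eq.~(\ref{eq:kernel}) also gives
\begin{equation}
\label{eq:dw}
\langle\|\du\bm w\|_4^4+\|\du\tilde{\bm w}\|_4^4\rangle^{1/4}\le C\delta^2N^{1/4}.
\end{equation}
Differentiate (\ref{eq:d2}) along $\bm u$. A derivative of $\psi_j$ or $\cR$ inserts a multiplier $\bm w$, whose entries are at most $2\delta$. A derivative of $\bm w$ or $\tilde{\bm w}$ is controlled by (\ref{eq:dw}). Hence $|\du^3f|\le C\delta N$.

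Finally, (\ref{eq:dw}) implies $|\du N|\le C\delta^2N$. Therefore $N(\bm h+t\bm u)\le CN(\bm h)$ for $|t|\le2x_{\max}$, which proves (\ref{eq:pointwise}).

\subsection{Concentration in $\ell^4$}

We realize the random field as
\begin{equation}
\label{eq:h}
\bm h=\sqrt s\,\bm W-s^{-1/2}\bm\Sigma\bm W+(\bm S\bm\Sigma/s)^{1/2}\bm z_2,\qquad
\bm W=\sqrt s\,\bm x+\bm z_1,
\end{equation}
where $\bm z_1,\bm z_2$ are independent standard Gaussian vectors. Given $\bm x$, this vector has mean $\bm S\bm x$ and covariance $\bm S$, as required. The matrices in the last two terms have norm at most $\sqrt{3\delta}$.

Each $W_j$ satisfies a Poincar\'e inequality with a bounded constant (see also Ref.~\cite{BGMZ}). Indeed, for a function $\theta$ of $W_j$, the Cauchy--Schwarz inequality gives
\[
\left(\E[\theta|x]-\E[\theta|x']\right)^2\le\left(e^{s(x-x')^2}-1\right)\Var(\theta|x).
\]
Hence $\Var\theta\le C\,\E\Var(\theta|x)\le C\,\E(\theta')^2$. By tensorization, functions of $(\bm W,\bm z_2,\bm B)$ satisfy
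\begin{equation}
\label{eq:poincare}
\Var\theta\le C\,\E|D\theta|^2,\qquad \E(\theta-\E\theta)^4\le C\,\E|D\theta|^4 .
\end{equation}
Here $D$ is the full gradient, with the Cameron--Martin norm for $\bm B$. The second inequality follows by applying the first to $(\theta-\E\theta)^2$.

A unit variation of $(\bm W,\bm z_2,\bm B)$ changes $\bm h+\bm\phi_t$ at a rate bounded uniformly in $t$. By (\ref{eq:fixed}), it changes $\bm\zeta_t$ at a rate $\bm a_t$ with $|\bm a_t|\le C$, and it changes $\bm w$ at the rate $\cR(\psi_3\bm w\bm a)$. Therefore
\[
|Dw_i|\le C\int_0^\infty\Bigl[\sum_j(\cR_{0,\tau})_{ij}^2\,(\bm w_{-\tau})_j^2\Bigr]^{1/2}d\tau .
\]
For any matrix $\bm A$, the matrix with entries $A_{ij}^2$ has row and column sums at most $\|\bm A\|^2$. Its operator norm is therefore at most $\|\bm A\|^2$. With Minkowski's inequality and (\ref{eq:kernel}), this gives
\[
\Bigl(\sum_i|Dw_i|^4\Bigr)^{1/4}\le C\delta\int_0^\infty e^{-\tau/2}\|\bm w_{-\tau}\|_4\,d\tau .
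\]

Put $\bar{\bm w}=\E\bm w$. Stationarity and (\ref{eq:poincare}) yield $\E\|\bm w-\bar{\bm w}\|_4^4\le C\delta^4\,\E\|\bm w\|_4^4$. For small $\delta$, we conclude that
\begin{equation}
\label{eq:conc}
\E N\le C\|\bar{\bm w}\|_4^4,\qquad
\E\|\bm w-\bar{\bm w}\|_4^4=\E\|\tilde{\bm w}-\bar{\bm w}\|_4^4\le C\delta^4\|\bar{\bm w}\|_4^4 .
\end{equation}
Each $\zeta_j$ has the law of $sx+\sqrt s\,\eta$. Thus (\ref{eq:Vu}) and (\ref{eq:conc}) give $\|\bm M\bm u-m(s)\bar{\bm w}\|_4\le C\delta\|\bar{\bm w}\|_4$. It follows that
\[
\|\bar{\bm w}\|_4^4=[1+O(\delta)]\eps,\qquad \E N\le C\eps .
\]

\subsection{The leading constants}

By (\ref{eq:conc}) and H\"older's inequality, replacing $\bm w$ and $\tilde{\bm w}$ by $\bar{\bm w}$ in (\ref{eq:lead}) gives
\[
\E\,\du^2f=\kappa(s)\|\bar{\bm w}\|_4^4+O(\delta\eps),\qquad
\E\left|\nabla f-\bar{\bm w}^2\langle\psi'''(\bm\zeta)\rangle\right|^2\le C\delta^2\eps .
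\]
Since $\kappa(s)=\kappa+O(\sqrt\delta)$, the second formula in (\ref{eq:moments}) follows.

For the variance, we compare $f$ with the sum of independent variables
\[
f^0=\sum_j\bar w_j^2\,\psi''(\sqrt s\,W_j),\qquad \Var f^0=v(s)\|\bar{\bm w}\|_4^4 .
\]
Each of the vectors $\bm W$, $\bm z_2$, and $\psi'(\bm\zeta_t)$ has i.i.d.\ centered entries of bounded variance, and $\E\phi_j^2\le3\delta$. Equations (\ref{eq:fixed}) and (\ref{eq:h}) therefore give $\E(\zeta_j-\sqrt s\,W_j)^2\le C\delta$ for every $j$. Hence
\[
\E\left|\nabla f-\bar{\bm w}^2\psi'''(\sqrt s\,\bm W)\right|^2\le C\delta\eps .
\]
Together with (\ref{eq:h}) and $\E|\nabla f|^2\le C\eps$, this shows that $\E|D(f-f^0)|^2\le C\delta\eps$. By (\ref{eq:poincare}), $\Var(f-f^0)\le C\delta\eps$. Since $\E f=0$,
\[
\E f^2=\Var f^0+O(\sqrt\delta\,\eps)=v\eps+O(\sqrt\delta\,\eps).
\]
This completes the proof of Lemma 1.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
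\end{document}
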